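\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\rot}{\operatorname{curl}}
\newcommand{\di}{\operatorname{div}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\bm{H}(\rot;\Omega)}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
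\newcommand{\be}{\mathbf{e}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ov}{\overline{\mathbf{v}}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bsig}{\bm{\sigma}}
\newcommand{\beps}{\bm{\epsilon}}
\numberwithin{equation}{section}

\title{Dipole Control of Eddy Currents \\ through an Equivalent Smooth Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Caselli's first order optimality conditions for a time-harmonic eddy current system controlled by the intensity of a point dipole. The domain is Lipschitz and simply connected, carries magnetic boundary conditions and contains a connected Lipschitz conductor. As in the original result, permeability and conductivity are constant scalars in a ball around the dipole, and the fields are tracked outside that ball. We replace the dipole by a smooth current which generates exactly the same field outside the ball. The problem then becomes an ordinary linear-quadratic problem in $\bm{H}(\rot)$, whose gradient is found by testing one adjoint equation once. We also show that the second adjoint state cancels from the original condition, and that the first enters only through its value at the dipole.
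\end{abstract}

\section{Introduction}

When an eddy current system is controlled by a square integrable current, as in Tr\"oltzsch and Valli \cite{TV}, optimality conditions come from a familiar argument. The state and the adjoint state lie in the same Hilbert space, so each is a test function for the equation of the other.

Point sources obstruct this argument, because the state leaves the energy space. For the Poisson equation, Allendes \textit{et al.} \cite{AORS} restore it by means of weighted Sobolev spaces, and characterize the optimal intensities through point values of the adjoint state. Ot\'arola and Salgado \cite{OS} treat the analogous problem for fractional diffusion. The electric field of a current dipole $\p\delta_{\x_0}$ is more singular than a Newtonian potential: it grows like $|\x-\x_0|^{-3}$ and is not even locally integrable.

The eddy current problem with control $\p$ was solved by Caselli \cite{C}; see also his thesis \cite{Cthesis}. He assumes that the medium is homogeneous and isotropic in a ball $B$ centered at $\x_0$, and observes the fields outside $B$. Following Wolters \textit{et al.} \cite{W} and Alonso Rodr\'iguez \textit{et al.} \cite{ACV}, he subtracts a fundamental solution on the whole domain. This disturbs the divergence constraint and both boundary conditions, and the state ends up as a sum of three fields. Two of them are paired with two different adjoint states. The third has to be extended across $B$, corrected by a gradient and paired with both. Collecting these contributions gives his main result, the variational inequality of \cite[Theorem 2]{C}.

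We prove that theorem, together with the well-posedness result on which it rests, by removing the singularity from the control problem at the outset. Cutting off the scalar Helmholtz kernel produces a function $\rho\in C_c^\infty(B)$ such that \emph{the currents $\p\delta_{\x_0}$ and $\p\rho$ generate the same field outside $B$}. The cost functional cannot distinguish them, and the divergence constraint and boundary conditions are untouched. The familiar argument therefore applies and gives the gradient in one line, formula \eqref{key}. One application of Green's formula translates the answer into the notation of \cite{C}.

The computation of the gradient thus needs no three-term splitting, no boundary data and no second adjoint state. We also dispense with the Poincar\'e inequality for mixed boundary conditions and the description of the harmonic fields of the insulator, both of which \cite{C} takes from the literature \cite{AV,FG}. The classical Friedrichs inequality on the whole domain is enough. As a by-product, the four adjoint terms in Caselli's inequality turn out to add up to $i\omega\bT(\x_0)$, where $\bT$ is the first adjoint state. This is the eddy current counterpart of \cite[Theorem 3.4]{AORS}.

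The tools themselves are known. Truncating a fundamental solution is the classical construction of a parametrix, and H\"oltershinken \textit{et al.} \cite{H} use it for dipoles in the scalar forward problem of electroencephalography. The difference $\p(\delta_{\x_0}-\rho)$ is a distributional version of the nonradiating currents of Devaney and Wolf \cite{DW}. The coercivity estimate in Lemma \ref{coercivity} is standard in eddy current theory \cite{AV}, and we prove it to keep the argument self-contained. Our contribution is the use of an equivalent source to simplify the control analysis.

Section 2 fixes the setting and states the two classical estimates that we quote. In Section 3 we construct $\rho$ and solve the state equation. The optimality conditions are proved in Section 4.

\section{Preliminaries}

\textbf{Geometrical assumptions.} Let $\Omega\subset\R^3$ be a bounded, simply connected Lipschitz domain with boundary $\Gamma$ and outer normal $\n$. The conductor $\Omega_C$ is a non-empty connected Lipschitz domain with $\overline{\Omega_C}\subset\Omega$, and the insulator is $\Omega_I:=\Omega\setminus\overline{\Omega_C}$.\footnote{The regularity of $\partial\Omega_C$ is implicit in \cite{C}, where normals and tangential traces on it are used. There $\Omega_C$ is also taken simply connected and $\Omega_I$ connected; we need neither property.}

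\medskip
\noindent\textbf{Notation.} Functions are complex valued, the dot product is bilinear, and $\|\cdot\|_G$ is the $L^2$ norm on a set $G$. The space $\Hc$ consists of the fields in $\bm{L}^2(\Omega)$ whose curl is in $\bm{L}^2(\Omega)$. The coefficients $\bmu$, $\bsig$, $\beps$ are real, symmetric, bounded, measurable and uniformly positive definite matrix fields on $\Omega$, $\Omega_C$, $\Omega_I$ respectively. We put $\bsig=0$ in $\Omega_I$ and $\beps=\operatorname{Id}$ in $\Omega_C$. The frequency $\omega>0$ is fixed.

\medskip
\noindent\textbf{Classical estimates.} On a bounded, simply connected Lipschitz domain, the Friedrichs inequality
\begin{equation}\label{friedrichs}
\|\bw\|_\Omega\le C\|\rot\bw\|_\Omega
\end{equation}
holds for all $\bw\in\Hc$ that are $\bm{L}^2$-orthogonal to $\nabla H^1(\Omega)$, that is, satisfy $\di\bw=0$ in $\Omega$ and $\bw\cdot\n=0$ on $\Gamma$; see Amrouche \textit{et al.} \cite[Corollary 3.16]{ABDG}. Moreover, since $\Omega_C$ is Lipschitz and connected, each $\phi\in H^1(\Omega_C)$ has an extension $\widetilde\phi\in H^1(\Omega)$ with
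\begin{equation}\label{extension}
\|\nabla\widetilde\phi\|_\Omega\le C\|\nabla\phi\|_{\Omega_C}.
\end{equation}
Indeed, apply the Sobolev extension theorem and Poincar\'e's inequality to $\phi$ minus its mean, and add the mean back.

\section{Analysis of the state equation: an equivalent smooth source}

For a dipole of intensity $\p\in\R^3$ placed at $\x_0\in\Omega_C$, the state equation is
\begin{equation}\label{state}
\left\{
\begin{aligned}
L\bE:=\rot(\bmu^{-1}\rot\bE)+i\omega\bsig\bE&=-i\omega\p\,\delta_{\x_0} &&\text{in }\Omega,\\
\di(\beps\bE)&=0 &&\text{in }\Omega_I,\\
(\bmu^{-1}\rot\bE)\times\n&=\mathbf{0} &&\text{on }\Gamma,\\
\beps\bE\cdot\n&=0 &&\text{on }\Gamma.
\end{aligned}
\right.
\end{equation}
Throughout we impose the local homogeneity condition of \cite{C}: for some constants $r,\mu_0,\sigma_0>0$,
\begin{equation}\label{homogeneity}
\bmu=\mu_0\operatorname{Id},\qquad \bsig=\sigma_0\operatorname{Id}\qquad\text{in }B:=B_r(\x_0)\subset\Omega_C.
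\end{equation}
We write $D:=\Omega\setminus\overline B$, so that $\Omega_I\subset D$. In $B$, the operator $L$ coincides with
\[
L_0:=\mu_0^{-1}(\rot\rot-z^2),\qquad\text{where } z^2=-i\omega\mu_0\sigma_0,\quad\operatorname{Re}z<0.
\]

For a scalar distribution $\varphi$ on $\R^3$, set $\bN_\p\varphi:=-i\omega\mu_0\big(\varphi\p+z^{-2}\nabla\di(\varphi\p)\big)$. From $\rot\nabla=0$ and $\rot\rot-\nabla\di=-\Delta$ we get
\begin{equation}\label{scalar}
L_0\bN_\p\varphi=-i\omega\p\,(-\Delta-z^2)\varphi.
\end{equation}
The Helmholtz kernel $\Phi(\x):=e^{iz|\x-\x_0|}/(4\pi|\x-\x_0|)$ satisfies $(-\Delta-z^2)\Phi=\delta_{\x_0}$. Hence $\bK_\p:=\bN_\p\Phi$ is the field of the dipole in a homogeneous medium. It belongs to $\bm{H}^{-2}(\Omega)$, because $\Phi\in L^2(\Omega)$.

As in \cite{C}, solutions of \eqref{state} are sought in $\bK_\p+\Hc$. For such a field $L\bE$ is a well-defined distribution, since the coefficients are constant near $\x_0$, while $\bE$ and $\rot\bE$ are square integrable away from $\x_0$.

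\begin{prop}[Equivalent source]\label{source}
There are a function $\rho\in C_c^\infty(B)$, independent of $\p$, and a splitting $\bK_\p=\bS_\p+\bR_\p$, linear in $\p$, such that $\bS_\p$ has compact support in $B$, $\bR_\p$ is smooth on $\R^3$, and
\begin{equation}\label{SR}
L_0\bR_\p=-i\omega\p\,\rho,\qquad L\bS_\p=-i\omega\p\,(\delta_{\x_0}-\rho).
\end{equation}
\end{prop}

\begin{proof}
Choose $\chi\in C_c^\infty(B)$ equal to $1$ near $\x_0$, and put
\begin{equation}\label{rho}
\bS_\p:=\bN_\p(\chi\Phi),\qquad \bR_\p:=\bN_\p\big((1-\chi)\Phi\big),\qquad \rho:=(-\Delta-z^2)\big((1-\chi)\Phi\big).
\end{equation}
The function $(1-\chi)\Phi$ is smooth and equals $\Phi$ off the support of $\chi$, so $\rho\in C_c^\infty(B)$. Both identities follow from \eqref{scalar}, since $L\bS_\p=L_0\bS_\p$ by \eqref{homogeneity}.
\end{proof}

It remains to solve an eddy current problem with a smooth source. We use the spaces
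\begin{align*}
W&:=\{\xi\in H^1(\Omega):\ \xi=0\text{ in }\Omega_C\},\\
\bV&:=\Big\{\bv\in\Hc:\ \int_{\Omega_I}\beps\bv\cdot\nabla\overline\xi=0\quad\forall\xi\in W\Big\}
\end{align*}
and the forms
\[
a^\pm[\bw,\bv]:=\int_\Omega\bmu^{-1}\rot\bw\cdot\rot\ov\pm i\omega\int_{\Omega_C}\bsig\bw\cdot\ov,
\qquad
b[\eta,\xi]:=\int_{\Omega_I}\beps\nabla\eta\cdot\nabla\overline\xi.
\]
These are the spaces and forms of \cite{C}, with the elements of $W$ extended by zero. In particular, the condition defining $\bV$ is the weak form of $\di(\beps\bv)=0$ in $\Omega_I$ and $\beps\bv\cdot\n=0$ on $\Gamma$. Note that $a^-[\bv,\bw]=\overline{a^+[\bw,\bv]}$, and that $a^\pm$ vanish if either argument lies in $\nabla W$.

By Poincar\'e's inequality, $b$ is coercive on $W$. So every $\bv\in\Hc$ determines a unique $P\bv\in W$ with
\begin{equation}\label{projection}
b[P\bv,\xi]=\int_{\Omega_I}\beps\bv\cdot\nabla\overline\xi\qquad\forall\xi\in W.
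\end{equation}
Then $\bv-\nabla P\bv\in\bV$, and therefore $\Hc=\bV+\nabla W$.

\begin{lem}[Coercivity]\label{coercivity}
There is $c>0$ such that $|a^\pm[\bv,\bv]|\ge c\,(\|\bv\|_\Omega^2+\|\rot\bv\|_\Omega^2)$ for all $\bv\in\bV$.
\end{lem}

\begin{proof}
Write $\bv=\bw+\nabla\phi$, with $\phi\in H^1(\Omega)$ and $\bw$ orthogonal to $\nabla H^1(\Omega)$ in $\bm{L}^2(\Omega)$. Let $\widetilde\phi$ extend $\phi|_{\Omega_C}$ as in \eqref{extension}. Since $\phi-\widetilde\phi\in W$, we have $\int_\Omega\beps\bv\cdot\ov=\int_\Omega\beps\bv\cdot\overline{(\bw+\nabla\widetilde\phi)}$. The Cauchy--Schwarz inequality, \eqref{extension} and \eqref{friedrichs} give in turn
\[
\|\bv\|_\Omega\le C_1\|\bw+\nabla\widetilde\phi\|_\Omega
\le C_2\big(\|\bw\|_\Omega+\|\bv-\bw\|_{\Omega_C}\big)
\le C_3\big(\|\rot\bv\|_\Omega+\|\bv\|_{\Omega_C}\big).
\]
Finally, the real part of $a^\pm[\bv,\bv]$ controls $\|\rot\bv\|_\Omega^2$, and the modulus of its imaginary part controls $\|\bv\|_{\Omega_C}^2$.
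\end{proof}

By the Lax--Milgram lemma there is a unique $\bU_\p\in\bV$, depending linearly on $\p$, such that
\begin{equation}\label{weak}
a^+[\bU_\p,\bv]=-i\omega\,\p\cdot\int_B\rho\,\ov\qquad\forall\bv\in\bV.
\end{equation}

\begin{teo}[Well-posedness]\label{wellposed}
Under the assumptions of Section 2 and \eqref{homogeneity}, problem \eqref{state} has exactly one solution in $\bK_\p+\Hc\subset\bm{H}^{-2}(\Omega)$, namely $\bE_\p=\bS_\p+\bU_\p$. In particular,
\begin{equation}\label{same}
\bE_\p=\bU_\p\qquad\text{in }D.
\end{equation}
\end{teo}

\begin{proof}
Since $\bR_\p$ is smooth, the fields in question are those of the form $\bE=\bS_\p+\bU$ with $\bU\in\Hc$. By Proposition \ref{source}, $\bE$ solves \eqref{state} if and only if $\bU$ solves the same system with $\rho$ in place of $\delta_{\x_0}$. The second and fourth equations of that system say that $\bU\in\bV$. By Green's formula, the first and third say that $\bU$ satisfies the identity in \eqref{weak} for all $\bv\in\Hc=\bV+\nabla W$. Both sides of this identity vanish for $\bv\in\nabla W$, because $B\subset\Omega_C$. The system is thus equivalent to $\bU=\bU_\p$.
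\end{proof}

\section{The control problem}

Fix targets $\bE_d,\bH_d\in\bm{L}^2(\Omega)$, weights $\nu_E,\nu_H,\nu\ge0$ and a bound $p_{max}>0$, and let $\mathcal{P}_{ad}:=[-p_{max},p_{max}]^3$. The problem studied in \cite{C} is
\begin{equation}\label{cost}
\min_{\p\in\mathcal{P}_{ad}}F(\p),\qquad
F(\p):=\frac{\nu_E}{2}\|\bE_\p-\bE_d\|_D^2+\frac{\nu_H}{2}\|\bmu^{-1}\rot\bE_\p-\bH_d\|_D^2+\frac\nu2|\p|^2.
\end{equation}
By \eqref{same}, replacing $\bE_\p$ with $\bU_\p$ does not change $F$. Thus $F$ is a convex polynomial of degree at most two on $\R^3$. It attains its minimum on $\mathcal{P}_{ad}$, at a single point if $\nu>0$.

\subsection{Necessary and sufficient conditions for optimality}

Let $\p^*\in\mathcal{P}_{ad}$. Expanding the squares in \eqref{cost} gives
\begin{equation}\label{derivative}
F'(\p^*)\bh=\operatorname{Re}\ell(\bU_\bh)+\nu\,\p^*\cdot\bh\qquad\forall\bh\in\R^3,
\end{equation}
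where $\ell$ is the bounded antilinear functional on $\Hc$ defined by
\[
\ell(\bv):=\nu_E\int_D(\bE_{\p^*}-\bE_d)\cdot\ov+\nu_H\int_D(\bmu^{-1}\rot\bE_{\p^*}-\bH_d)\cdot\bmu^{-1}\rot\ov.
\]

\begin{defi}[Adjoint states, \cite{C}]
The adjoint states associated with $\p^*$ are the solutions $\bT\in\bV$ and $\Psi\in W$ of
\begin{equation}\label{adjoint}
a^-[\bT,\bv]=\ell(\bv)\quad\forall\bv\in\bV,\qquad\qquad b[\Psi,\xi]=\ell(\nabla\xi)\quad\forall\xi\in W.
\end{equation}
\end{defi}

To state the theorem in its original form we recall some notation from \cite{C}.\footnote{We correct three misprints of the arXiv version: a missing factor $\mu_0$ in the vector $\mathbf{q}$ of its Proposition 1, a missing factor $z^{-2}$ in the matrices $N$ and $A$, and a stray $\p$ in the definition of $\mathcal{G}$.} Let $\be_1,\be_2,\be_3$ be the standard basis of $\R^3$ and $A^{(j)}:=\bK_{\be_j}$. Let $\mathcal{A}^{(j)}\in\Hc$ be any field equal to $A^{(j)}$ in $D$, and put $\widetilde u_j:=P\mathcal{A}^{(j)}$. For $\bv\in\Hc$ and $\xi\in W$, set
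\begin{align*}
\mathcal{G}_j(\bv)&:=-\int_D\Big[(\bmu^{-1}-\mu_0^{-1})\rot A^{(j)}\cdot\rot\ov+i\omega(\bsig-\sigma_0)A^{(j)}\cdot\ov\Big]
+\int_\Gamma(\n\times\mu_0^{-1}\rot A^{(j)})\cdot\ov,\\
\widetilde{\mathcal{G}}_j(\xi)&:=-\int_{\Omega_I}\beps A^{(j)}\cdot\nabla\overline\xi.
\end{align*}
The boundary integral is the pairing of a smooth field with the tangential trace of $\ov$.

\begin{teo}[First order optimality conditions]\label{main}
Under the assumptions of Section 2 and \eqref{homogeneity}, system \eqref{adjoint} has a unique solution $(\bT,\Psi)\in\bV\times W$ for every $\p^*\in\mathcal{P}_{ad}$. The control $\p^*$ is optimal for \eqref{cost} if and only if
\begin{equation}\label{VI}
(\operatorname{Re}\bg+\nu\p^*)\cdot(\p-\p^*)\ge0\qquad\forall\p\in\mathcal{P}_{ad},
\end{equation}
where $\bg:=i\omega\int_B\overline\rho\,\bT$. The components of this vector are
\begin{equation}\label{original}
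g_j=\overline{\mathcal{G}_j(\bT)+\widetilde{\mathcal{G}}_j(\Psi)}+a^-[\bT,\mathcal{A}^{(j)}-\nabla\widetilde u_j]+b[\Psi,\widetilde u_j],\qquad j=1,2,3.
\end{equation}
\end{teo}

With $\bg$ written as in \eqref{original}, this is \cite[Theorem 2]{C}, where sufficiency is stated for $\nu>0$.

\begin{proof}
The forms $a^-$ and $b$ are coercive, so \eqref{adjoint} is uniquely solvable. As $\bU_\bh$ and $\bT$ both lie in $\bV$, equations \eqref{adjoint} and \eqref{weak} give
\begin{equation}\label{key}
\ell(\bU_\bh)=a^-[\bT,\bU_\bh]=\overline{a^+[\bU_\bh,\bT]}=\bg\cdot\bh.
\end{equation}
Hence $\nabla F(\p^*)=\operatorname{Re}\bg+\nu\p^*$ by \eqref{derivative}. Since $F$ and $\mathcal{P}_{ad}$ are convex, \eqref{VI} is equivalent to optimality.

It remains to evaluate the right-hand side of \eqref{original}. By \eqref{projection}, $\widetilde{\mathcal{G}}_j(\Psi)=-b[\widetilde u_j,\Psi]$, so the two terms containing $\Psi$ cancel. Next, let $\bR:=\bR_{\be_j}$. The field $\mathcal{A}^{(j)}-\bR$ vanishes in $D$, so it belongs to $\bV$ and is annihilated by $\ell$. Using \eqref{adjoint} and $a^-[\bT,\nabla\widetilde u_j]=0$, we obtain
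\[
a^-[\bT,\mathcal{A}^{(j)}-\nabla\widetilde u_j]=a^-[\bT,\bR].
\]
The right-hand side of \eqref{original} is therefore the conjugate of $\mathcal{G}_j(\bT)+a^+[\bR,\bT]$. In the definition of $\mathcal{G}_j$ we may replace $A^{(j)}$ by $\bR$ and then, by \eqref{homogeneity}, $D$ by $\Omega$. Green's formula and \eqref{SR} now give, for every $\bv\in\Hc$,
\begin{equation}\label{green}
\begin{split}
\mathcal{G}_j(\bv)+a^+[\bR,\bv]
&=\int_\Omega\big[\mu_0^{-1}\rot\bR\cdot\rot\ov+i\omega\sigma_0\bR\cdot\ov\big]+\int_\Gamma(\n\times\mu_0^{-1}\rot\bR)\cdot\ov\\
&=\int_\Omega L_0\bR\cdot\ov=-i\omega\,\be_j\cdot\int_B\rho\,\ov.
\end{split}
\end{equation}
For $\bv=\bT$ the last expression is $\overline{g_j}$.
\end{proof}

The function $\rho$ can be eliminated from the result, because it acts on $\overline\bT$ exactly as $\delta_{\x_0}$ does.

\begin{cor}[Pointwise form]\label{pointwise}
In the setting of Theorem \ref{main}, $\bT$ is smooth in $B$ and $\bg=i\omega\bT(\x_0)$. Thus $\p^*$ is optimal if and only if
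\[
\big(\nu\p^*-\omega\operatorname{Im}\bT(\x_0)\big)\cdot(\p-\p^*)\ge0\qquad\forall\p\in\mathcal{P}_{ad}.
\]
\end{cor}

\begin{proof}
Smooth fields with compact support in $B$ belong to $\bV$ and are annihilated by $\ell$, so $L_0\overline\bT=\mathbf{0}$ in $B$ by \eqref{adjoint}. Taking the divergence gives $\di\overline\bT=0$, and hence $(-\Delta-z^2)\overline\bT=\mathbf{0}$ in $B$. By interior elliptic regularity, $\bT$ is smooth there. By \eqref{rho}, $\delta_{\x_0}-\rho=(-\Delta-z^2)(\chi\Phi)$, and $\chi\Phi$ has compact support in $B$. Consequently
\[
\overline{\bT(\x_0)}-\int_B\rho\,\overline\bT=\int_B\chi\Phi\,(-\Delta-z^2)\overline\bT=\mathbf{0}.\qedhere
\]
\end{proof}

\begin{rmk}[Projection formula]
For $\nu>0$, Corollary \ref{pointwise} says that the optimal control is the Euclidean projection of $\frac\omega\nu\operatorname{Im}\bT(\x_0)$ onto $\mathcal{P}_{ad}$. In particular, $\p^*=\frac\omega\nu\operatorname{Im}\bT(\x_0)$ when no constraint is active.
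\end{rmk}

\begin{rmk}[The three-term splitting]
The representation $\bE_\p=\bQ+\nabla\eta+\bK_\p$ of \cite[Theorem 1]{C} was not needed above, but it can be read off. Take $\eta:=-P\bR_\p\in W$ and $\bQ:=\bU_\p-(\bR_\p-\nabla P\bR_\p)\in\bV$. Then $b[\eta,\xi]=\sum_jp_j\widetilde{\mathcal{G}}_j(\xi)$ on $W$ by \eqref{projection}, and $a^+[\bQ,\bv]=\sum_jp_j\mathcal{G}_j(\bv)$ on $\bV$ by \eqref{weak} and \eqref{green}. These are the variational problems that define $\eta$ and $\bQ$ in \cite{C}.
\end{rmk}

\end{document}
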